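# Pruning Cascades: The Worst-Case Cost of Staggered Magnitude Pruning in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the federated learning (FL) framework Hermes, each device prunes the shared weights by magnitude on its own schedule, and the server averages each weight over the devices that still hold it. Its analysis assumes a bound on the weights being removed. We show that the procedure itself can make those weights very large, because training around one device's pruned channels misleads the next device. We study $N$ devices with smooth, strongly convex losses of condition number $\kappa$, a fixed number of pruning steps per device, and training to convergence between pruning rounds. We compare the final excess loss with that of the best common subnetwork of the same size. Under simultaneous pruning, the ratio is bounded independently of $N$. For sufficiently large $\kappa$, the worst-case ratio is $(N/K)^{\Theta(\kappa)}$ when $K\le N/\kappa^2$ random devices prune per round. It is $\kappa^{\Theta(N)}$ when the devices take two or more steps in round-robin order. Both lower bounds hold with *identical* least-squares data on all devices. If each device ranks its channels once, before anyone prunes, the ratio is at most $26\kappa$ under every schedule.

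## KEYWORDS

Federated learning, Structured pruning, Lower bounds, Approximation ratio, Client scheduling

## 1 INTRODUCTION

Mobile devices can collaborate through FL [14], but they often cannot afford to transmit or run a dense model. Hermes [1] lets each device carve a structured subnetwork out of a shared base model. A selected device downloads its weights, removes the smallest channels if it passes a validation test, and trains the rest. The server then averages each weight over its remaining holders. Devices are selected and pass the test at different times, so their pruning is *staggered*.

**Status Quo and Limitations.** The pruning-phase guarantee of Hermes contains an additive term $3P$, where $P$ is an assumed bound on the squared weight removed in one step. Later analyses also take the size of the pruning perturbation as an input [4–6]. They leave open how large it can become when the problem has an excellent sparse solution. The ideal improvement would be a guarantee in terms of that solution's loss. We determine how good such a guarantee can be, up to constants in the exponent.

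**Challenges and Solutions.** A lower bound faces two obstacles. (i) Averaging dilutes the influence of one device on any weight held by many. (ii) With identical data and a dense start, nothing distinguishes the devices except when they prune.

For the first obstacle, we design a three-weight *relay*. Devices that have made a mistake push on a weight they hold. Devices that have not finished pruning pass this push to a weight that only they hold, and so cause a larger mistake. For the second, we use a *clock* that turns the order of pruning into distinct masks.

**Results.** Table 1 lists the bounds when each device takes $q$ pruning steps.

**Table 1: Worst-case ratio of the final loss to the best common sparse loss, in the model of §2.1.**

| Schedule | Lower bound (identical data) | Upper bound (arbitrary data) |
|---|---|---|
| Simultaneous | $\kappa$ | $2(1+5\kappa)^q$ |
| $K$ random devices per round | $\left(\frac{1024N}{\kappa K}\right)^{\kappa/4096}$, if $\kappa\ge2^{15}$ and $N\ge\frac{\kappa K}{1024}$ | $2(e^2qN/K)^{5q\kappa}$, in expectation |
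| Round-robin, $q\ge2$ | $N^{-3}\left(\frac{\kappa}{1936}\right)^{N-1}$, if $\kappa\ge1936$ and $N\ge3$ | $4\kappa(eN)^{16\kappa}(1+5\kappa)^{(q-1)N}$ |
| Any, with frozen rankings | $\kappa$ | $26\kappa$ |

**Summary of Contributions.** To our knowledge, these are the first matching bounds on how the error of irreversible federated pruning grows with the number of devices. The polynomial lower bound needs only one pruning step per device, in which case a device working alone would lose at most a factor $\kappa$. The additional loss is therefore caused by the federation.

## 2 BACKGROUND AND MOTIVATION

### 2.1 Background on Subnetwork Training

The weights are partitioned into *channels*, and the channels into *layers* of $s_0$ channels each. Fix budgets $s_0>s_1>\dots>s_q=s\ge1$. Device $k$ has a loss $F_k$ and a mask $M_k$, initially all ones. With one gradient step per round and all devices training, overlap averaging is diagonally scaled gradient descent on

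$$\Phi(W)=\frac1N\sum_{k=1}^N F_k(M_k\odot W).$$

We analyze the process that alternates two operations.

1. **Train.** Set $W$ to a minimizer of $\Phi$.
2. **Prune.** A nonempty set of unfinished devices each takes one step. In its $j$th step, a device keeps, in every layer, the $s_j$ channels of largest Euclidean norm among those it holds. Ties are broken arbitrarily.

A device is *finished* after $q$ steps. The sequence of pruning sets is the *schedule*.

This is Algorithm 1 of [1] with exact gradients, no group-Lasso term, and convergence between pruning rounds. The schedule stands for device selection and the validation test. Proposition 2 relaxes the convergence requirement for the lower bounds.

### 2.2 Retraining Changes What Later Devices See

When a device removes a channel, training shifts its other weights to compensate. Those weights are shared, so the next device ranks a distorted model. A weight that is useless at the optimum may now outrank an important one. Since pruning is irreversible, the resulting mistake cannot be undone.

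## 3 DESIGN OF THE CASCADE

### 3.1 Overview

Every device receives the same loss $F$, equal to one half of a sum of quadratic *blocks* on disjoint sets of coordinates. Thus $\Phi$ is minimized block by block.

A *plain* coordinate $w$ with target $c$ forms the block $(w-c)^2$. It equals $c$ whenever some device holds it. A *null* channel is one plain coordinate with target $0$. An *anchor* is a channel containing a plain coordinate so large that it outranks all non-anchor channels at every minimizer of $\Phi$. Such a target exists because there are finitely many tuples of masks. Layers are padded to size $s_0$ with null channels.

### 3.2 The Relay

Set $\lambda=\sqrt\kappa/4$. For $a>0$ and $1\le b\le\lambda$, the relay is the block

$$Q_{a,b}(h,x,y)=\lambda^2(h-a)^2+\big(\lambda(h-a)+b(x-y)\big)^2+y^2 .\tag{1}$$

Its minimizer is $(a,0,0)$. A device that drops $h$ but keeps $x$ pushes $x$ toward $\lambda a/b$. A device that holds all three weights responds by raising $y$.

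We place $h$ in a *key* channel and $x$ in a *lure* channel of the same layer. The weight $y$ belongs to the lure of the next layer. A finished device is *misled* in a layer if it has kept the lure and dropped the key.

### 3.3 A Chain for Arbitrary Schedules

Suppose at most $K$ devices prune per round. Put

$$b=\lambda/8,\qquad B=b^2=\frac{\kappa}{1024},\qquad J=1+\Big\lfloor\frac B5\ln\frac N{BK}\Big\rfloor,\qquad a_i=2^{i-1}.$$

There are $J+1$ layers. Layer $i$ has $s-1$ anchors, a key $h_i$, and a lure $t_i$.

- For $i\le J$, the loss contains $Q_{a_i,b}(h_i,x_i,y_i)$, with $x_i\in t_i$ and $y_i\in t_{i+1}$.
- The last key $h_{J+1}$ is plain, with target $a_{J+1}$.
- Each lure also has a plain coordinate. Its target is $2$ in $t_1$ and $\epsilon=1/\sqrt J$ in the others.

### 3.4 A Chain for Round-Robin Schedules

Let $q\ge2$, $s'=s_{q-1}$, and $a_i=\frac1{2N}(\lambda/11)^{i-2}$ for $2\le i\le N$. Let $0<\epsilon<1/(4N)$ be sufficiently small. A *filler* is a channel with one plain coordinate of target $2\epsilon$. There are three kinds of layers.

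- **Main layer $i$**, for $2\le i\le N$, has $s-1$ anchors, $s'-s-1$ fillers, a key $h_i$, a lure $t_i=(y_{i-1},x_i,c_i)$, and a *decoy*. The decoy is plain, with a target $\delta_i\in(0,\epsilon)$ chosen in Appendix B. The coordinate $x_N$ is omitted.
- **Clock layer $i$**, for $2\le i\le N$, has $s'$ fillers and a channel $g_i$.
- **The seed layer** has a channel $p$ and $s$ anchors, one of which contains an extra coordinate $u$.

Besides the plain blocks, the loss contains the relays $Q_{a_i,1}(h_i,x_i,y_i)$ for $2\le i<N$, the block $\lambda^2(h_N-a_N)^2$, and

$$\text{clocks: }(g_i-\epsilon)^2+(c_i-g_i)^2,\qquad \text{seed: }2\big[(p-1)^2+(u-p+1)^2+(y_1-u)^2\big].$$

## 4 THEORETICAL ANALYSIS

### 4.1 Notations and Terminologies

**Assumption 1.** *Each $F_k$ is $L$-smooth.*

**Assumption 2.** *Each $F_k$ is $\mu$-strongly convex, with minimizer $\theta_k$ and minimum value $0$.*

The zero minimum is only a normalization. Write $\kappa=L/\mu$. Let $w^\circ$ minimize $\frac1N\sum_kF_k(w)$ among models with at most $s$ nonzero channels per layer, and call its value $\mathrm{OPT}$. When $\mathrm{OPT}>0$, define

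$$\rho=\frac{\min_W\Phi(W)\text{ for the final masks}}{\mathrm{OPT}}.$$

With identical losses, $\mathrm{OPT}$ is also the optimum over personalized subnetworks of this size.

Under *uniform sampling*, each pruning round draws $\min(K,R)$ of the $R$ unfinished devices uniformly at random, where $K\le N$. Under *round-robin*, devices $1,\dots,N$ take one step each, one device per round, and this pass is repeated $q$ times.

### 4.2 Lower Bounds

**Theorem 1.** *Fix any budgets, $\kappa\ge2^{15}$, and $N\ge\kappa K/1024$. There is a quadratic loss with $O(\kappa\log N)$ layers, satisfying Assumptions 1–2, with the following property. If all devices have this loss, then every schedule with at most $K$ devices per pruning round gives*

$$\rho\ge\Big(\frac{1024N}{\kappa K}\Big)^{\kappa/4096}.$$

*Proof.* See Appendix A. □

**Remark 1.** In this instance, the best subnetwork can be approached by removing a total squared weight of at most $5$. Yet some device removes a weight of square at least $4^{J-2}\ge\frac1{16}(N/BK)^{B/4}$. The parameter $P$ of [1, Assumption 5] must be at least that large. This does not contradict a theorem stated in terms of $P$. It limits any attempt to replace $P$ by the intrinsic pruning error of the problem.

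**Theorem 2.** *Fix any budgets with $q\ge2$, and let $\kappa\ge1936$ and $N\ge3$. There is a quadratic loss with $O(N)$ layers, satisfying Assumptions 1–2, such that if all devices have this loss, round-robin gives*

$$\rho\ge N^{-3}(\kappa/1936)^{N-1}.$$

*Proof.* See Appendix B. □

The next two statements relax features of the model.

**Proposition 1.** *Let $S=\sum_{i=1}^{J+1}4^{i-1}$. If $s\ge S$ and $s_{q-1}\ge s+S$, the bound of Theorem 1 also holds for a single layer, that is, for a global ranking, with ties broken in a suitable fixed order.*

**Proposition 2.** *Fix an instance from Theorem 1 or 2, an initial model, and $U\ge1$. Let all devices train in every round, using $U$ gradient steps of size $\eta$ followed by overlap averaging. For every sufficiently small $\eta$, there is a finite $D$ such that the lower bound holds whenever each pruning round is preceded by $D$ rounds of training. With one added layer and suitable validation examples, the validation test alone generates a run satisfying the bound of Theorem 1 for $K=1$.*

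*Proof.* See Appendix E. □

### 4.3 Upper Bounds

**Theorem 3.** *Under Assumptions 1–2, with arbitrary differences between the devices:*

*(a) Any schedule with $T$ pruning rounds gives $\rho\le2(1+5\kappa)^T$.*

*(b) Uniform sampling gives $\mathbb E\rho\le2(e^2qN/K)^{5q\kappa}$.*

*(c) If $q=1$, every schedule gives $\rho\le4\kappa(eN)^{16\kappa}$. For any $q$, round-robin gives $\rho\le4\kappa(eN)^{16\kappa}(1+5\kappa)^{(q-1)N}$.*

*Proof.* See Appendix C. □

**Remark 2.** Fix $q$ and let $\kappa\ge2^{15}$.

1. Under uniform sampling with $N/K\ge\kappa^2$, the worst expected ratio is $(N/K)^{\Theta(\kappa)}$.
2. Under round-robin with $q\ge2$ and $N\ge3$, the worst ratio is $\kappa^{\Theta(N)}$. For $q=2$, its asymptotic growth factor per device lies between $\kappa/1936$ and $1+5\kappa$.
3. Exponential growth requires a second pruning step, and random ordering prevents it. No ordering of small groups prevents polynomial growth.

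A change to the ranking rule removes the dependence on $N$. Let $\hat W$ be the dense minimizer reached before any pruning. In *frozen-ranking* pruning, device $k$ chooses any $v_k$ with $F_k(v_k)\le F_k(\hat W)$, for example by local fine-tuning. It then uses the channel norms of $v_k$ in all its pruning steps.

**Theorem 4.** *Under Assumptions 1–2, frozen-ranking pruning gives $\rho\le26\kappa$ for every $N$, $q$, and schedule. If every $v_k=\hat W$, then $\rho\le\kappa$. With identical data, both this rule and the original rule can have $\rho$ arbitrarily close to $\kappa$ under every schedule.*

*Proof.* See Appendix D. □

## 5 DISCUSSION

**Implications for Design.** Later downloads contain information about other devices' pruning errors, and ranking by them can amplify those errors. Freezing the ranking costs one stored permutation per layer. It still permits personalized masks and device-specific pruning times.

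**Scope of the Results.** These are worst-case results with unoptimized constants. They do not show that cascades occurred in the experiments of [1]. The lower bounds concern rankings of downloaded weights, so they do not directly cover pruning after local training [3]. For heterogeneous data, the upper bounds compare with the best common subnetwork, which may be worse than the best personalized ones. The smallest $\kappa$ that permits a cascade, and the exact dependence of the exponents on $q$, remain open.

## 6 RELATED WORK

**Federated Subnetwork Training.** LotteryFL [2], Sub-FedAvg [3], and Hermes [1] learn device-specific masks by iterative pruning. Zhou et al. [4] analyze overlap averaging under an assumed bound on the relative weight removed. FIARSE [5] and CA-HFP [6] also prove guarantees that depend on a pruning perturbation. We instead bound the error that the mask-selection process generates.

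**Magnitude Pruning and Sparse Optimization.** Alternating pruning and retraining follows [7, 8]. Elesedy et al. [9] analyze it for one linear model trained to convergence between steps, an idealization we adopt. Srinivas et al. [10] study the need to restore pruned weights, and Li et al. [11] study how curvature biases magnitude rankings. The nearest-sparse-vector inequality in our upper bounds is standard in hard thresholding [12, 13], and the single-model factor $\kappa$ in Theorem 4 is an elementary consequence of it. These works concern one learner and do not address the propagation of mistakes between devices.

## 7 CONCLUSION

In the strongly convex model studied here, with large condition number, staggered magnitude pruning can turn a small pruning error into one that is polynomial or exponential in the number of devices, even with identical data. For a fixed number of pruning steps, our bounds match up to constants in the exponent. Ranking channels before the first device prunes restores a ratio of order $\kappa$.

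## A PROOF OF THEOREM 1

We state two lemmas and prove them after the theorem.

**Lemma 1.** *For both constructions in §3, the Hessian of $F$ has all eigenvalues in $[1/4,\kappa/4]$.*

**Lemma 2.** *In a relay, suppose $R\ge1$ devices hold $h,x,y$, while $o$ hold only $h$, $n$ hold only $x$, and $m$ hold only $x,y$. Put*

$$A=\lambda a,\qquad Z=b(x-y),\qquad \nu=\frac{nb^2}{R+m},\qquad \Lambda=R-\frac{R^2}{2(o+R)}\in[R/2,R].$$

*At the minimizer of the summed loss:*

*(i) $\frac ha=1-\frac R{2(o+R)}\frac ZA$ and $\frac m{\Lambda+m}\le\frac ZA\le1$. In particular, $a/2\le h\le a$. If $m=0$, then $\frac ZA\le\frac n{\Lambda+n}$.*

*(ii) $0\le y\le\frac Ab\frac\nu{1+\nu}\le x$.*

*(iii) If $b^2\ge16$, $\nu\ge1$, and $m\le R/4$, then $y\ge\frac{16}{51}\frac Ab$.*

*If $n=m=0$, the minimizer is $(a,0,0)$.*

*Proof of Theorem 1.* Use §3.3, where $B\ge32$ and $\lambda/b=8$. All quantities below are evaluated at the start of a pruning round.

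Let $R$ count the unfinished devices. Let $n_i$ count the devices misled in layer $i$ but not in layer $i+1$, and let $m_i$ count those misled in both. Put $\nu_i=n_iB/(R+m_i)$. Call layer $i\in\{2,\dots,J\}$ *locked* if $\nu_i>1/7$. Layer 1 is always locked. Since $n_i$ never decreases and $R+m_i$ never increases, a locked layer stays locked.

**Step 1: mistakes are nested.** We prove three statements by induction over rounds.

1. Unfinished devices hold every non-null channel.
2. A device finishing while layer $i$ is locked is misled in layer $i$.
3. A device finishing while layer $i\le J$ is unlocked is not misled in layer $i+1$.

By the statements for earlier rounds, every device misled in layer $i+1$ is misled in layer $i$. Thus Lemma 2 applies to every relay.

Each layer has $s+1$ non-null channels. All have positive norm, by Lemma 2(i) and the plain coordinates. Steps before the last keep at least $s+1$ channels, which proves statement 1. In the last step, a device keeps the anchors and one of the key and the lure.

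If $\nu_i>1/7$, Lemma 2(ii) gives $x_i>a_i\ge h_i$. Also $\|t_1\|\ge2>h_1$. This proves statement 2.

If layer $i$ is unlocked, it was unlocked in all earlier rounds, so nobody has been misled in layer $i+1$. Hence $h_{i+1}=2a_i$, and $x_{i+1}$ is zero or absent. Lemma 2(ii) gives $0\le y_i\le a_i$. Therefore $\|t_{i+1}\|^2\le a_i^2+\epsilon^2<h_{i+1}^2$, which proves statement 3.

**Step 2: the next layer locks quickly.** Let $R_i$ be the value of $R$ when layer $i$ is first locked, so $R_1=N$. Suppose $i<J$ and $R_i\ge BK$. Consider the window of rounds in which layer $i$ is locked and layer $i+1$ is not.

Throughout this window, statement 3 gives $m_{i+1}=0$, so $n_{i+1}=m_i$. Since layer $i+1$ is unlocked,

$$m_i\le R/(7B).$$

Thus at most $R_i/(7B)+K$ devices finishing in the window are misled in layer $i+1$.

We have $m_i=0$ at the start of the window, so $R+m_i\le R_i$ throughout. Once $n_i\ge R_i/B$, we have $\nu_i\ge1$, and Lemma 2(iii) gives

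$$y_i\ge\tfrac{128}{51}a_i>a_{i+1}\ge h_{i+1}.$$

Every device that finishes in the window from then on is misled in layer $i+1$. A device that finishes in the window without being misled there increases $n_i$. So there are at most $R_i/B+K$ such devices.

Altogether, at most $4R_i/B<R_i$ devices finish in the window. Hence layer $i+1$ becomes locked, and

$$R_{i+1}\ge(1-4/B)R_i.\tag{2}$$

**Step 3: the final loss.** Since $1-4/B\ge e^{-5/B}$, the choice of $J$ ensures inductively that $R_i\ge BK$ for $i<J$. Thus (2) gives $R_J\ge(7/8)^{J-1}N$.

All these $R_J$ devices drop $h_J$. By (1), each has loss at least $\lambda^2a_J^2/2$ for every $W$. The final average loss is therefore at least $\frac12\lambda^2(7/2)^{J-1}$.

Keeping the anchors and keys at their optimal values gives $\mathrm{OPT}\le\frac12(4+J\epsilon^2)=\frac52$. Also $\mathrm{OPT}>0$, since the minimizer of $F$ has $s+1$ nonzero channels per layer. Using $\lambda^2/5\ge7/2$ and $\ln(7/2)>5/4$, we obtain

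$$\rho\ge(7/2)^J\ge\Big(\frac N{BK}\Big)^{B/4}.\qquad\square$$

*Proof of Lemma 1.* Let $v$ be a block's displacement from its minimizer. It suffices to show that the block lies between $\frac14\|v\|^2$ and $4\lambda^2\|v\|^2$.

For a relay, put $E=\lambda(h-a)$ and $Y=E+b(x-y)$, so $Q=E^2+Y^2+y^2$. Since $x=y+(Y-E)/b$, we have $x^2\le3Q$. Also $(h-a)^2+y^2\le Q$, which gives the lower bound. Cauchy–Schwarz gives $Q\le(2\lambda^2+2b^2)\|v\|^2\le4\lambda^2\|v\|^2$.

By the same inequality, a clock lies between $\frac13\|v\|^2$ and $3\|v\|^2$, and the seed between $\frac13\|v\|^2$ and $8\|v\|^2$. The remaining blocks are scalar, with coefficient $1$ or $\lambda^2$. □

*Proof of Lemma 2.* With $E=\lambda(h-a)$, the summed loss is, up to a constant,

$$(2o+R)E^2+R(E+Z)^2+m(Z-A)^2+(R+m)y^2+n(Z+by-A)^2.$$

Minimizing over $E$ gives $E=-RZ/(2(o+R))$ and replaces the first two terms by $\Lambda Z^2$. Put $r=A-Z-by=A-bx$. Stationarity in $Z$ and $y$ gives

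$$(\Lambda+m)Z=mA+nr,\qquad by=\nu r,\qquad r=\frac{\Lambda A/(\Lambda+m)}{1+\nu+n/(\Lambda+m)}.$$

In particular, $0\le r\le A/(1+\nu)$. These formulas yield (i), (ii), and the case $n=m=0$.

Under the hypotheses of (iii), $\Lambda/(\Lambda+m)\ge2/3$ and $n/(\Lambda+m)\le2\nu/b^2\le\nu/8$. Hence $by\ge\frac23\cdot\frac{\nu A}{1+9\nu/8}\ge\frac{16}{51}A$. □

## B PROOF OF THEOREM 2

*Proof.* Use §3.4. Lemma 1 gives Assumptions 1–2. While all devices hold a relay's key, that relay stays at its minimizer, because dropping $x$ or $y$ costs nothing there. The same holds for the seed while all devices hold $p$.

Every layer has at most $s'+1\le s_{q-2}$ non-null channels, all of positive norm at the minimizer of $F$. Thus the first $q-2$ passes remove only null channels.

**Step 1: pass $q-1$ assigns the lures.** We choose the decoys so that device $k$ drops every $g_i$, keeps all keys and $p$, and keeps $t_i$ exactly when $k\le i+1$.

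Assume this for the devices before $k$. In clock $i$, there are $R=N-k+1$ devices holding both coordinates and $n=\min(k-1,i+1)$ holding only $c_i$. Minimizing $R[(g_i-\epsilon)^2+(c_i-g_i)^2]+nc_i^2$ gives

$$c_i=\gamma_i(k):=\frac{\epsilon R}{R+2n},\qquad g_i=\frac{c_i+\epsilon}2\le\epsilon.$$

The fillers outrank $g_i$, so it is dropped. The seed layer has at most $s'$ non-null channels, so $p$ is kept. In main layer $i$, the one non-null channel dropped is the smaller of the decoy and the lure, whose norm is $\gamma_i(k)$.

The function $\gamma_i(k)$ is strictly decreasing in $k$. Choose $\gamma_i(i+2)<\delta_i<\gamma_i(i+1)$ for $i\le N-2$, and $0<\delta_i<\gamma_i(N)$ otherwise. This completes the induction.

Afterward nobody holds $g_i$, so $c_i=0$ throughout the last pass.

**Step 2: every device after the first is misled.** We claim that, in the last pass, device $k$ keeps the key in all main layers $i>k$, and is misled in layer $k$ if $k\ge2$.

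Assume this for earlier devices. At device $k$'s turn, all devices still hold the keys $h_i$ with $i\ge\max(k,2)$. For $i>k$, it follows that $h_i=a_i>2\epsilon$ and $t_i=0$; when $k=1$, we also use that everyone holds $p$. So these keys are kept. For $k\ge2$, it remains to prove $|y_{k-1}|>a_k$.

Consider $k=2$. Device 1 has dropped $p$ in favor of the $s$ anchors. It holds $u$ but not $y_1$. The other $N-1$ devices hold $p$ and $u$, and only devices 2 and 3 hold $y_1$. Minimizing over $p$ and $y_1$ gives $y_1=u$ and leaves a positive multiple of

$$(u+1)^2+u^2+\tfrac{N-1}2u^2+(N-3)u^2,$$

up to a constant. Thus $|y_1|=\frac2{3(N-1)}>a_2$.

Now let $k=i+1\ge3$. In relay $i$:

- Device $i$ holds only $x$.
- Device $i+1$ holds $h,x,y$.
- Device $i+2$, if it exists, holds $h,y$. Let $\chi\in\{0,1\}$ indicate its existence.
- The other $o$ devices hold only $h$.

With $A=\lambda a_i$ and $E=\lambda(h-a_i)$, the summed loss is, up to a constant,

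$$\alpha E^2+\beta y^2+\chi(y-E)^2+(E+x-y)^2+(x-A)^2,$$

where $\alpha=2o+1+\chi$ and $\beta=1+\chi\le\alpha$.

Put $\Delta=y-E$. Minimizing over $x$ replaces the last two terms by $\frac12(A-\Delta)^2$. For fixed $\Delta$, the first two terms have minimum $\sigma\Delta^2$, attained at $y=\sigma\Delta/\beta$, where $\sigma=\alpha\beta/(\alpha+\beta)\ge\beta/2$. Therefore $\Delta=A/(1+2\chi+2\sigma)$, and

$$y=\frac{\sigma A}{\beta(1+2\chi+2\sigma)}\ge\frac A{2(2+3\chi)}\ge\frac{\lambda a_i}{10}>a_{i+1}.$$

This proves the claim.

**Step 3: the final loss.** Device $N$ drops $h_N$, so the average loss is at least $\lambda^2a_N^2/(2N)$. Keeping only the anchors and keys costs $2$ in the seed and $O(Ns_0\epsilon^2)$ elsewhere. Hence $0<\mathrm{OPT}\le3$ for small $\epsilon$, and

$$\rho\ge\frac{\lambda^2}{24N^3}\Big(\frac{\lambda^2}{121}\Big)^{N-2}\ge N^{-3}\Big(\frac\kappa{1936}\Big)^{N-1}.\qquad\square$$

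## C PROOF OF THEOREM 3

*Proof.* Index pruning rounds from $t=0$. At the start of round $t$, put

$$z_k=M_k\odot W,\qquad \ell_k=F_k(z_k)+F_k(w^\circ),\qquad \Psi_t=\frac1N\sum_k\ell_k.$$

Then $\Psi_0\le2\,\mathrm{OPT}$, and the final value of $\Psi$ bounds the final loss.

Pruning replaces $z_k$ by a nearest vector $z_k'$ within the new budget. Since $w^\circ$ is within that budget,

$$\|z_k'-z_k\|\le\|w^\circ-z_k\|.\tag{3}$$

Consequently $\|z_k'-\theta_k\|\le2\|z_k-\theta_k\|+\|w^\circ-\theta_k\|$. Cauchy–Schwarz and Assumptions 1–2 give $F_k(z_k')\le5\kappa\ell_k$. Retraining can only lower the average loss. If $\mathcal A_t$ is the pruning set, then

$$\Psi_{t+1}\le\Psi_t+\frac{5\kappa}N\sum_{k\in\mathcal A_t}\ell_k.\tag{4}$$

This proves (a).

For (b), let $R_t$ count the unfinished devices and put $\pi_t=\min(1,K/R_t)$, with $\pi_t=0$ after termination. By (4),

$$\Psi_t\Big/\prod_{j<t}(1+5\kappa\pi_j)$$

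is a supermartingale over at most $qN$ rounds.

While $R_t\ge K$, the number of remaining steps is $V_t=qN-tK\ge K$, and $R_t\ge V_t/q$. These rounds contribute at most $q\sum_tK/V_t\le q(1+\ln(qN/K))$ to $\sum_t\pi_t$. At most $q$ rounds follow once $R_t<K$. Thus $\sum_t\pi_t\le q\ln(e^2qN/K)$ on every run, which proves (b).

For (c), consider a round in which every pruning device takes its first step. Now let $R_t$ count the devices that are still dense. Each such device $l$ has $z_l=W$, so $\|W-w^\circ\|^2\le4\ell_l/\mu$. Averaging over these devices gives

$$\|W-w^\circ\|^2\le\frac{4N\Psi_t}{\mu R_t}.$$

By (3), $\|z_k'-w^\circ\|\le2\|W-w^\circ\|$. Hence

$$F_k(z_k')\le L\|z_k'-w^\circ\|^2+L\|w^\circ-\theta_k\|^2\le\frac{16\kappa N\Psi_t}{R_t}+2\kappa F_k(w^\circ),$$

and so

$$\Psi_{t+1}\le\Big(1+\frac{16\kappa|\mathcal A_t|}{R_t}\Big)\Psi_t+\frac{2\kappa}N\sum_{k\in\mathcal A_t}F_k(w^\circ).$$

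Each device takes its first step once, and $\sum_t|\mathcal A_t|/R_t\le\ln(eN)$. After all first steps, $\Psi\le(2+2\kappa)(eN)^{16\kappa}\mathrm{OPT}$. For round-robin, apply (4) to the remaining $(q-1)N$ rounds. □

## D PROOF OF THEOREM 4

*Proof.* The final mask $M_k$ keeps the $s$ largest channels of $v_k$ in each layer. Put $\bar M_k=1-M_k$. As in (3),

$$\|\bar M_k\odot w^\circ\|\le\|\bar M_k\odot v_k\|+\|v_k-w^\circ\|\le2\|v_k-w^\circ\|.$$

Thus $\|M_k\odot w^\circ-\theta_k\|\le2\|v_k-\theta_k\|+3\|w^\circ-\theta_k\|$, and

$$F_k(M_k\odot w^\circ)\le13\kappa\big(F_k(v_k)+F_k(w^\circ)\big).$$

Let $\bar F=\frac1N\sum_kF_k$. Since $\frac1N\sum_kF_k(v_k)\le\bar F(\hat W)\le\mathrm{OPT}$, we obtain $\Phi(w^\circ)\le26\kappa\,\mathrm{OPT}$.

If every $v_k=\hat W$, then each device's pruned copy of $\hat W$ is a nearest sparse vector. Take a common tie-breaking order, so that the masks coincide. Since $\nabla\bar F(\hat W)=0$,

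$$\Phi(\hat W)\le\bar F(\hat W)+\tfrac L2\|w^\circ-\hat W\|^2\le\bar F(\hat W)+\kappa\big(\mathrm{OPT}-\bar F(\hat W)\big)\le\kappa\,\mathrm{OPT}.$$

Here "every $v_k=\hat W$" is understood to mean that all devices share this one ranking, including its ties.

Finally, take one layer with $s-1$ anchors and two scalar channels, with blocks $\kappa(w_1-1)^2$ and $(w_2-1-\epsilon)^2$. All held weights stay at their targets, and every $v_k$ must equal the minimizer. Both rules drop $w_1$, giving $\rho=\kappa/(1+\epsilon)^2$ for $\kappa>1$ and small $\epsilon$. For $\kappa=1$, the ratio is $1$. □

## E PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* Replace the key and the lure of layer $i$ by $a_i^2$ copies each. For a replaced channel $v$, substitute $v=a_i^{-1}\sum_lv^{(l)}$ in its blocks and add the term $\sum_l\|v^{(l)}-v/a_i\|^2$. Up to an orthogonal change of variables, this only adds plain blocks, so Lemma 1 still holds.

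Put all copies in one layer with $s-S$ anchors. There are $s+S\le s_{q-1}$ non-null channels. As long as copies are kept or dropped together, each equals $v/a_i$ and the losses are unchanged. Break ties in favor of larger $i$, and then in favor of keys. We show that the global ranking reproduces the original decisions.

Let $f$ be the first unlocked layer, counting $J+1$ as unlocked. By Appendix A, copies of earlier lures have norm above $1$. Copies of later keys have norm $1$, and copies of later lures have norm at most $1/\sqrt2$.

If $f\le J$, then $m_f=0$ and $n_f\le R/(7B)$. Lemma 2(i) gives $3/4<h_f/a_f\le1$. For $l<f$, nesting gives $m_l\ge n_f$ and $o_l\le o_f$, and hence $\Lambda_l\le\Lambda_f$. Therefore

$$\frac{Z_l}{A_l}\ge\frac{m_l}{\Lambda_l+m_l}\ge\frac{n_f}{\Lambda_f+n_f}\ge\frac{Z_f}{A_f}.$$

Lemma 2(i) now gives $h_l/a_l\le h_f/a_f$. If $f=J+1$, these conclusions hold because $h_f/a_f=1$.

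The top $s$ channels are thus the anchors, the earlier lures, the later keys, and the larger of the key and the lure at $f$. These are the original decisions, and the bound on $\mathrm{OPT}$ is unchanged. □

*Proof of Proposition 2.* Over the finitely many tuples of masks, let $\gamma>0$ be the smallest nonzero difference between the norms of two held channels at a minimizer of $\Phi$. Any model within $\gamma/3$ of that minimizer on held coordinates preserves all strict comparisons. It therefore produces a legal decision of the idealized process. Theorems 1 and 2 allow arbitrary ties, so this accuracy suffices.

Fix the masks. Let $H_k$ and $v_k^*$ be the Hessian and the minimizer of device $k$'s restricted loss. For $\eta\le1/L$, its local update contracts by a factor $(1-\eta\mu)^U$. Overlap averaging is an orthogonal projection onto tuples that agree on their overlaps. A round is therefore a contraction in the norm $(\sum_k\|M_k\odot W\|^2)^{1/2}$.

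Extending restricted vectors by zero, the fixed point solves

$$\sum_k\frac{I-(I-\eta H_k)^U}{\eta U}\,(M_k\odot W-v_k^*)=0.$$

As $\eta\to0$, this system tends to the nonsingular optimality system for $\Phi$ on held coordinates. For small $\eta$, all fixed points are thus within $\gamma/6$ of the corresponding minimizers. Each training period starts in a fixed bounded set, so a finite $D$ supplies the remaining accuracy.

For the last assertion, add a layer whose only non-null channel is a plain coordinate with target $1$, initialized at $0$. After $t$ rounds, its value is $1-(1-\eta)^{Ut}$. Give device $k$ one validation example that is classified correctly exactly when this coordinate exceeds a threshold $\beta_k$.

The thresholds can make the devices start pruning at any prescribed, widely separated rounds. Each device then takes its $q$ steps consecutively. Its first $q-1$ steps remove only null channels, which are decoupled from all other coordinates, so the required accuracy persists through its last step. Theorem 1 applies with $K=1$. □
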